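# The Statistical Price of Gradient Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference (TD) learning with linear features follows a splitting of the gradient of a quadratic. Liu and Olshevsky used this fact to bound its error in the Dirichlet seminorm with no explicit factor of $1/(1-\gamma)$, where $\gamma$ is the discount factor. We determine how far that bound can be improved by finding, up to absolute constants, the minimax error of estimating the TD fixed point from one trajectory. The discount factor turns out to be still present. Even from an initial guess at distance one, the minimax squared Dirichlet error is of order $\min\{1,\sqrt{\tau/((1-\gamma)T)}\}$, where $\tau$ is the mixing time. If the fixed point has norm at most $R$, the best rate valid for all $\gamma$ is $R^{3/2}\sqrt{\tau/T}$, whereas earlier bounds are quadratic in $R$. Centering the rewards removes the discount factor. The error modulo constants then scales with the $3/2$ power of the inverse spectral gap of the additive reversibilization. Our hard instances share one quadratic form and differ only in how it is split.

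## 1 Introduction

Estimating the value function of a fixed policy from data is a basic step in reinforcement learning, and the standard method for it is TD learning (Sutton, 1988). With linear function approximation, TD converges to the solution $\theta^*$ of a projected Bellman equation (Tsitsiklis and Van Roy, 1997).

Bhandari et al. (2018) gave a bound for a single trajectory that decays as $1/\sqrt T$ and involves neither the number of features nor their conditioning. It carries a factor of $1/(1-\gamma)$. Building on Ollivier (2018), Liu and Olshevsky (2021) interpreted the mean TD update as a gradient splitting. They deduced that the squared error in the Dirichlet seminorm is $\widetilde O(R^2\tau/\sqrt T)$, where $R\ge1$ bounds $\|\theta^*\|$ and $\tau$ is the mixing time. They read this as saying that the error modulo constants stays bounded as $\gamma\to1$. Passing to the mean square error modulo constants costs a factor $r(P)$ that depends on the transition matrix. They asked what dependence on $P$ is optimal, and in particular whether $r(P)$ can be improved.

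Later work has improved these bounds in other respects. Dorfman and Levy (2022) reduced the dependence on the mixing time to $\sqrt\tau$ for a variant of TD. Lee and Orabona (2025, 2026) removed the projection step and obtained high-probability guarantees. All of these bounds are quadratic in $R$. For i.i.d. samples, Kobeissi and Berthier (2026) proved $O(1/T)$ bounds that depend on the dimension. They also noted that $\|\theta^*\|$ typically grows as $1/(1-\gamma)$, and proposed a centered variant.

On the side of lower bounds, mixing is known to slow down convex optimization (Duchi et al., 2012) and misspecified regression (Nagaraj et al., 2020). For TD, the closest results are those of Mou et al. (2021) and Duan and Wainwright (2022). They take the noise level of the problem as given, and measure error in Euclidean or $L^2$ norms.

In this paper we find the minimax rate for the problem studied by Liu and Olshevsky, with no logarithmic gaps. The rate is governed by one quantity $M$, the largest possible order of the variance of the TD error at $\theta^*$. It has two sources: the mean reward, amplified by $1/(1-\gamma)$, and the slow modes of the chain, amplified by $r(P)$. We show that no estimator of $\theta^*$ can avoid either source, and that a small modification of TD(0) attains the resulting rate.

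## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants, $a\asymp b$ means $cb\le a\le Cb$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Markov reward processes

Fixing a policy gives a finite Markov chain with transition matrix $P$. We assume it is irreducible and aperiodic, with stationary distribution $\pi$. The rewards satisfy $|r(s,s')|\le1$, their stationary mean is $\bar r$, and $\gamma\in[1/2,1)$. The value function is denoted by $V$.

Let $D=\mathrm{diag}(\pi)$ and $\langle U,W\rangle_D=U^TDW$. We use two seminorms that ignore constants:
$$\|U\|_{\rm Dir}^2=\frac12\sum_{s,s'}\pi_sP(s,s')(U(s')-U(s))^2,\qquad \|U\|_\perp^2=\min_{a\in\mathbb R}\|U-a\mathbf 1\|_D^2 .$$
The smallest constant with $\|U\|_\perp^2\le r(P)\|U\|_{\rm Dir}^2$ for all $U$ is denoted by $r(P)$. It is the inverse spectral gap of the additive reversibilization of $P$.

### 2.2 Linear function approximation and gradient splitting

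The feature matrix $\Phi$ has full column rank, and its rows satisfy $\|\phi(s)\|\le1$. We write $V_\theta=\Phi\theta$. The TD(0) fixed point solves $A\theta^*=b$, where
$$A=\Phi^TD(I-\gamma P)\Phi,\qquad b=E[r(s,s')\phi(s)],$$
and the expectation is over a stationary transition. Define
$$N(U)=\langle U,(I-\gamma P)U\rangle_D=(1-\gamma)\|U\|_D^2+\gamma\|U\|_{\rm Dir}^2,\qquad f(\theta)=N(V_\theta-V_{\theta^*}).$$
The Hessian of $f$ is $A+A^T$. In the language of Liu and Olshevsky, $A(\theta-\theta^*)$ is a *splitting* of the gradient of $f$.

We will also use the positive definite form $q(y,z)=\frac12(y^2+z^2)-\gamma yz$. It satisfies
$$E\,q(U(s),U(s'))=N(U),\qquad \tfrac12(y-\gamma z)^2\le q(y,z)\le y^2+z^2. \tag{1}$$

### 2.3 Observation model and minimax error

We observe a stationary trajectory $s_0,\dots,s_T$ with rewards $r_t=r(s_t,s_{t+1})$, and write $\phi_t=\phi(s_t)$. Let $\beta(k)=\max_s d_{\rm TV}(P^k(s,\cdot),\pi)$. The mixing time $t_{\rm mix}$ is the least $k$ with $\beta(k)\le1/4$. If $t_{\rm mix}\le\tau$, then $\beta(k)\le2^{-\lfloor k/\tau\rfloor}$ (Levin and Peres, 2017).

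An instance consists of $P$, $r$, $\Phi$ and an initial guess $\theta_0$. Let $\mathcal C$ be the class of instances, with any number of states and features, such that
$$\|\theta^*-\theta_0\|\le B,\qquad\|\theta^*\|\le R,\qquad|\bar r|\le\mu,\qquad t_{\rm mix}\le\tau,\qquad r(P)\le\rho .$$
Here $1\le B<\infty$, $B\le R\le\infty$, $0\le\mu\le1$, $\tau$ is an integer, and $\rho\ge\tau$.

An estimator knows these parameters as well as $\gamma$, $\Phi$ and $\theta_0$. It may output any function $\hat V$ on the states. Define
$$\mathcal R_{\rm Dir}=\inf_{\hat V}\sup_{\mathcal C}E\|\hat V-V_{\theta^*}\|_{\rm Dir}^2,\qquad \mathcal R_\perp=\inf_{\hat V}\sup_{\mathcal C}E\|\hat V-V_{\theta^*}\|_\perp^2 .$$
Finally, set $H=\min\{\rho,1/(1-\gamma)\}$. On $\mathcal C$ we have
$$\|U\|_{\rm Dir}^2\le2N(U),\qquad\|U\|_\perp^2\le2HN(U). \tag{2}$$

## 3 Our main result: the minimax rate

### 3.1 The size of the fixed point

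Adding a constant to the rewards only adds a constant to $V$. The same is not true of $V_{\theta^*}$.

For example, let the states be independent uniform signs and let every reward be $1$. Use the single feature $(1+\eta s)/2$ with $\eta^2=1-\gamma$. Then $V$ is constant, but
$$V_{\theta^*}(s)=\frac{1+\eta s}{2(1-\gamma)},\qquad\|V_{\theta^*}\|_{\rm Dir}^2=\frac1{4(1-\gamma)} .$$
TD fits the large mean of $V$ with a nearly constant feature, and in doing so magnifies the small fluctuation of that feature. The following quantity measures how large such effects can be:
$$M=\max\left\{\min\{R,H\},\ \ \mu\min\Big\{R,\frac{\mu}{1-\gamma}\Big\}\right\}.$$
Note that $1\le M\le R$. Let $\delta_t^*=r_t+\gamma V_{\theta^*}(s_{t+1})-V_{\theta^*}(s_t)$.

**Proposition 1.** *Every instance in $\mathcal C$ satisfies $N(V_{\theta^*})\le8M$ and $E(\delta_t^*)^2\le34M$.*

*Proof.* Write $U=V_{\theta^*}$, let $\bar U$ be its stationary mean, and let $N=N(U)$. Since $A\theta^*=b$,
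$$N=E[r_0U(s_0)]\le\mu|\bar U|+\|U\|_\perp .$$
One of the two terms on the right is at least $N/2$.

If it is the first, then $|\bar U|\le\min\{R,\sqrt{N/(1-\gamma)}\}$ gives $N\le\min\{2\mu R,4\mu^2/(1-\gamma)\}$. If it is the second, then $\|U\|_\perp\le\min\{R,\sqrt{2HN}\}$ gives $N\le\min\{2R,8H\}$.

In both cases $N\le8M$. By (1), $E(\delta_t^*)^2\le2+4N$. ∎

This is an analogue, for projected fixed points, of the total variance bound of Azar et al. (2013).

### 3.2 Our contribution

A large TD error is a source of noise for TD itself, and one might hope that another estimator could avoid it. Our first theorem rules this out.

**Theorem 1.** *There is an absolute constant $\tau_0$ such that the following hold whenever $\tau_0\le\tau\le\rho\le\tau^2$ and $T\ge1$.*

*(a) We have*
$$\mathcal R_{\rm Dir}\asymp\min\left\{B^2,\ M,\ B\sqrt{\frac{\tau M}{T}}\right\}.$$

*(b) If $R\ge H$ or $R=1$, then*
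$$\mathcal R_\perp\asymp\min\left\{B^2,\ HM,\ HB\sqrt{\frac{\tau M}{T}}\right\}.$$
*The upper bound holds for every $R$.*

*The lower bound in (a), and the one in (b) for $R\ge H$, remain valid if the estimator is also told the reward function, the vector $b$ and the matrix $A+A^T$.*

The last statement locates the difficulty. If the chain is known to be reversible, then $A$ is symmetric, and the extra information determines $\theta^*$ without any data. For general chains it is worth at most a constant factor. *Learning which splitting TD follows is as hard as the whole estimation problem.*

For the upper bound we use TD(0) with a corrected step-size and no projection:
$$\theta_{t+1}=\theta_t+\alpha\delta_t\phi_t,\qquad \delta_t=\frac{r_t+\gamma\theta_t^T\phi_{t+1}-\theta_t^T\phi_t}{1-\alpha\gamma\,\phi_t^T\phi_{t+1}},\qquad\bar\theta_T=\frac1T\sum_{t<T}\theta_t . \tag{3}$$

**Theorem 2.** *For every instance in $\mathcal C$ and every $0<\alpha\le1/(144\tau)$,*
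$$Ef(\bar\theta_T)\le C\left(\frac{B^2}{\alpha T}+\alpha\tau M\right).$$

Both proofs are in the appendix. The update (3) is the TD\*(0) rule of Schapire and Warmuth (1996), and the telescoping along a sample path that starts our proof goes back to their worst-case analysis. Our addition is to convert that inequality into a bound on $f$ whose noise term is only $\alpha\tau M$. For i.i.d. samples, a bound in terms of the noise at $\theta^*$ already appears in Bhandari et al. (2018).

In the lower bound, the fluctuation in the example above becomes a sinusoid. Each additional feature oscillates a quarter period ahead of it or behind it, according to a sign that is redrawn about once per mixing time. The bias of this sign affects only $A-A^T$, but it is multiplied there by the large coordinate of $\theta^*$.

Two ingredients are borrowed. Holding a random label for a mixing time is the device of Duchi et al. (2012) and Nagaraj et al. (2020). Using directed cycles to separate $r(P)$ from $t_{\rm mix}$ is in the spirit of Diaconis et al. (2000).

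## 4 Consequences

In Corollaries 1 and 2 we assume $\tau_0\le\tau\le\rho\le\tau^2$. Both follow from Theorem 1 by substitution.

### 4.1 Dependence on the discount factor

**Corollary 1.** *Let $\mu=1$. If $B=1$ and $R\ge1/(1-\gamma)$, then*
$$\mathcal R_{\rm Dir}\asymp\min\left\{1,\sqrt{\frac{\tau}{(1-\gamma)T}}\right\}.$$
*If $B=R\le1/(1-\gamma)$, then $\mathcal R_{\rm Dir}\asymp\min\{R,\ R^{3/2}\sqrt{\tau/T}\}$.*

The bound of Liu and Olshevsky is $\widetilde O((B^2+R^2\tau)/\sqrt T)$. Corollary 1 is consistent with it, and shows that the discount factor hidden in $R$ has a real cost. In the first case the initial error, the rewards, the mixing time and $r(P)$ all stay bounded as $\gamma\to1$. *Even so, the number of samples needed to learn $V_{\theta^*}$ modulo constants grows as $1/(1-\gamma)$.*

The second case shows that their $R^2$ can be lowered to $R^{3/2}$ and no further. At the natural scale $B=R=1/(1-\gamma)$, reaching a small squared error $\varepsilon$ takes $\Theta(\tau(1-\gamma)^{-3}\varepsilon^{-2})$ transitions. Their bound gives $\widetilde O(\tau^2(1-\gamma)^{-4}\varepsilon^{-2})$.

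These lower bounds use features that approximate the constant function without containing it. For TD(0) itself, the mean reward causes trouble even when the representation is exact.

**Proposition 2.** *Consider two states with $P(s,\cdot)=(1/3,2/3)$, all rewards equal to $1$, $\Phi=I$ and $\theta_0=0$. Run ordinary TD(0) with step-size $1/\sqrt T$, projected onto any ball about the origin that contains $\theta^*$. Its average iterate satisfies*
$$E\|V_{\bar\theta_T}-V\|_{\rm Dir}^2\ge\frac18-C\left(\frac1{\sqrt T}+(1-\gamma)\sqrt T\right).$$

Here the initial guess is already correct modulo constants. TD moves away from it, and has constant error for all $1\ll T\ll(1-\gamma)^{-2}$. Adjusting the mean of the output afterwards, as Liu and Olshevsky do, does not change this error.

### 4.2 Dependence on the transition matrix

**Corollary 2.** *Let $1/(1-\gamma)\ge\rho$, $\mu=0$ and $B=1$. Then*
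$$\mathcal R_\perp\asymp\min\Big\{1,\ \rho\sqrt{\tau/T}\Big\}\quad\text{if }R=1,\qquad\qquad \mathcal R_\perp\asymp\min\Big\{1,\ \rho^{3/2}\sqrt{\tau/T}\Big\}\quad\text{if }R\ge\rho .$$

Thus the factor $r(P)$ in the estimation error cannot be improved by any estimator. When only the initial distance is bounded, the correct factor is $r(P)^{3/2}$.

In particular, $r(P)$ cannot be replaced by the inverse spectral gap of $P$. Every eigenvalue $z\ne1$ of $P$ satisfies $|z|^\tau\le2\beta(\tau)\le1/2$ (Levin and Peres, 2017), so that inverse gap is at most $2\tau$. For $R=1$ the replacement would give an estimation error of $\widetilde O(\tau^2/\sqrt T)$. But for $\rho=\tau^2$ and $T\ge\tau^5$, the minimax error is of order $\tau^{5/2}/\sqrt T$.

The corollary also separates gradients from splittings. Reversible chains have $r(P)\le2\tau$, so in the second case $O(\tau^4/\varepsilon^2)$ transitions suffice for them. General chains with the same mixing time require $\Theta(\tau^7/\varepsilon^2)$.

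These statements concern the distance to $V_{\theta^*}$, which is the quantity Liu and Olshevsky control before adding the approximation error. They do not exclude better bounds on the distance to $V$ that charge more to the approximation error, or that use a method with a different limit.

### 4.3 Centered temporal difference learning

For $R=\infty$ and fixed $\rho$, the quantity $M$ stays bounded as $\gamma\to1$ exactly when $\mu=O(\sqrt{1-\gamma})$. This suggests removing the mean from the rewards before TD sees them, as in average-reward TD (Tsitsiklis and Van Roy, 1999) and reward centering (Naik et al., 2024). A running average is accurate enough.

**Corollary 3.** *Suppose $t_{\rm mix}\le\tau$ and $r(P)\le\rho$. Let $\theta^c$ be the fixed point for the rewards $r-\bar r$, and suppose $\|\theta^c-\theta_0\|\le B$. Run (3) with $r_t$ replaced by $r_t-\frac1{t+1}\sum_{j\le t}r_j$ and with $\alpha=B/\sqrt{\tau HT}$. If $\alpha\le1/(144\tau)$, then, whatever the value of $\bar r$,*
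$$E\|V_{\bar\theta_T}-V_{\theta^c}\|_{\rm Dir}^2\le CB\sqrt{\frac{\tau H}T},\qquad E\|V_{\bar\theta_T}-V_{\theta^c}\|_\perp^2\le CBH^{3/2}\sqrt{\frac\tau T}.$$

By Theorem 1 with $\mu=0$ and $R=\infty$, both bounds are optimal for large $T$ in the range of that theorem. Centering changes the target, which is how it escapes Corollary 1. When the features span the constant function, the two targets differ only by a constant.

## 5 Conclusion

We have found the best possible form of the Dirichlet error bound obtained from gradient splitting. It is smaller than the known bounds, but it depends on the discount factor unless the rewards are nearly centered. The factor $r(P)$ is unavoidable when estimating the fixed point modulo constants.

One range remains open. For $1\ll R\ll H$ we have not determined how $\mathcal R_\perp$ depends on $R$. It would also be interesting to find the corresponding rates for the fixed points of TD($\lambda$).

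## A Proofs of Theorem 2 and Corollary 3

Both results follow from one lemma, in which the rewards need not be bounded by one.

**Lemma 1.** *Let $t_{\rm mix}\le\tau$, $0<\alpha\le1/(144\tau)$ and $\sigma^2=E(\delta_t^*)^2$. Run (3) with $r_t+\zeta_t$ in place of $r_t$, where $\zeta_t$ is a function of $s_0,\dots,s_{t+1}$ and $|\zeta_t|\le2$. Let $Z=\sum_{t<T}(E\zeta_t^2)^{1/2}$. Then $Ef(\bar\theta_T)\le C\mathcal E$, where*
$$\mathcal E=\frac{\|\theta_0-\theta^*\|^2}{\alpha T}+\alpha\tau(1+\sigma^2)+\frac{\alpha Z^2}{T}.$$

*Proof.* Write $e_t=\theta_t-\theta^*$, $y_t=e_t^T\phi_t$ and $q_t=q(y_t,y_{t+1})$. Set
$$\Delta_t^2=E\delta_t^2,\qquad\Delta^2=\frac1T\sum_{t<T}\Delta_t^2,\qquad Q=\frac1T\sum_{t<T}Eq_t,\qquad K=4\tau .$$
Then $\alpha K\le1/36$. The bound $\beta(k)\le2^{-\lfloor k/\tau\rfloor}$ gives
$$\sum_{k\ge0}\sqrt{\beta(k)}\le K,\qquad\sum_{k\ge0}(k+1)\sqrt{\beta(k)}\le K^2. \tag{4}$$

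**A decoupling inequality.** Let $X_t=(s_t,s_{t+1})$, and let $X'$ be a stationary transition independent of the trajectory. Fix $j<t$. Suppose $h$ and $g\ge0$ are random functions of a transition, determined by $s_0,\dots,s_{j+1}$, with $|h|\le|\delta_j|g$. Then
$$|Eh(X_t)-Eh(X')|\le\Delta_j\sqrt{2\beta(t-j-1)}\,\big(Eg(X_t)^2+Eg(X')^2\big)^{1/2}. \tag{5}$$
To see this, condition on $s_0,\dots,s_{j+1}$. The conditional laws $p,p'$ of $X_t,X'$ satisfy $\sum_x|p-p'|\le2\beta(t-j-1)$. By Cauchy–Schwarz,
$$\sum_x|p-p'|\,g\le\sqrt{2\beta(t-j-1)}\,\Big(\sum_x(p+p')g^2\Big)^{1/2}.$$
Multiply by $|\delta_j|$, take expectations, and apply Cauchy–Schwarz again.

**Splitting along the path.** The denominator in (3) is chosen so that $\delta_t=r_t+\zeta_t+\gamma\theta_{t+1}^T\phi_{t+1}-\theta_t^T\phi_t$. Equivalently,
$$\delta_t=\delta_t^*+\zeta_t-(y_t-\gamma y_{t+1}).$$
By (1), this gives
$$\Delta^2\le3\sigma^2+12+6Q. \tag{6}$$

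Let $W_t=\|e_t\|^2-\alpha y_t^2$, which lies between $\|e_t\|^2/2$ and $\|e_t\|^2$. We have
$$\|e_{t+1}\|^2\le\|e_t\|^2+2\alpha\delta_ty_t+\alpha^2\delta_t^2,\qquad y_t(y_t-\gamma y_{t+1})=q_t+\tfrac12(y_t^2-y_{t+1}^2).$$
Combining these,
$$W_{t+1}+2\alpha q_t\le W_t+2\alpha(\delta_t^*+\zeta_t)y_t+\alpha^2\delta_t^2. \tag{7}$$

**The noise terms.** The vector $\xi(X_t)=\delta_t^*\phi_t$ has mean zero because $A\theta^*=b$. Also $e_t=e_0+\alpha\sum_{j<t}\delta_j\phi_j$. Applying (5) with $h=\delta_j\phi_j^T\xi$ and $g=\|\xi\|$, and then (4), we obtain
$$\sum_{t<T}|E\delta_t^*y_t|\le2\alpha\sigma\sum_{t<T}\sum_{j<t}\Delta_j\sqrt{\beta(t-j-1)}\le2\alpha KT\sigma\Delta .$$
Let $\Lambda=\max_{n\le T}EW_n$. Then
$$2\alpha\sum_{t<T}|E\zeta_ty_t|\le2\alpha Z\sqrt{2\Lambda}\le\Lambda/2+4\alpha^2Z^2 .$$

Summing (7) now gives, for every $n\le T$,
$$EW_n+2\alpha\sum_{t<n}Eq_t\le G+\frac\Lambda2,\qquad G=\|e_0\|^2+3\alpha^2KT(\sigma^2+\Delta^2)+4\alpha^2Z^2 .$$
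Maximizing over $n$ shows $\Lambda\le2G$. Taking $n=T$ then shows $Q\le G/(\alpha T)$. After substituting (6), the coefficient of $Q$ on the right is $18\alpha K\le1/2$. Therefore
$$Q\le C\mathcal E,\qquad\alpha K\Delta^2\le C\mathcal E. \tag{8}$$

**From the path to the stationary distribution.** For a transition $x=(s,s')$, define the seminorm $|e|_x=q(e^T\phi(s),e^T\phi(s'))^{1/2}$. By (1), $|e|_x\le\sqrt2\|e\|$. Let
$$f_t=E|e_t|_{X'}^2=Ef(\theta_t),\qquad\hat f_t=E|e_t|_{X_t}^2,$$
and let $F,\hat F$ be their averages over $t<T$. Since $|y_{t+1}-e_t^T\phi_{t+1}|\le\alpha|\delta_t|$, we have $\hat F\le2Q+\alpha^2\Delta^2$.

Because $e_0$ is deterministic,
$$f_t-\hat f_t=\sum_{j<t}\big(Eh_j(X')-Eh_j(X_t)\big),\qquad h_j(x)=|e_{j+1}|_x^2-|e_j|_x^2 .$$
We apply (5) to $h_j$ with $g(x)=\sqrt2\,\alpha(|e_j|_x+|e_{j+1}|_x)$. For $i\in\{j,j+1\}$, Minkowski's inequality gives
$$\big(E|e_i|_{X_t}^2+E|e_i|_{X'}^2\big)^{1/2}\le\sqrt{f_t+\hat f_t}+2\alpha\sum_{l=j}^{t-1}\Delta_l .$$
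Hence
$$f_t-\hat f_t\le4\alpha\sum_{j<t}\sqrt{\beta(t-j-1)}\,\Delta_j\Big(\sqrt{f_t+\hat f_t}+2\alpha\sum_{l=j}^{t-1}\Delta_l\Big).$$

Average over $t$, group the terms by the lag $t-j-1$, and use Cauchy–Schwarz for each lag. With (4), this yields
$$F-\hat F\le4\alpha K\Delta\sqrt{F+\hat F}+8\alpha^2K^2\Delta^2\le\tfrac12(F+\hat F)+16\alpha^2K^2\Delta^2 .$$
So $F\le6Q+35\alpha^2K^2\Delta^2$, which is at most $C\mathcal E$ by (8). By convexity, $Ef(\bar\theta_T)\le F$. ∎

*Proof of Theorem 2.* Take $\zeta_t=0$ in Lemma 1, and use Proposition 1 and $M\ge1$. ∎

*Proof of Corollary 3.* Apply Lemma 1 to the rewards $r-\bar r$, with $\zeta_t=\bar r-\frac1{t+1}\sum_{j\le t}r_j$.

For $j<t$ we have $|\mathrm{Cov}(r_j,r_t)|\le2\beta(t-j-1)$. Hence $E\zeta_t^2\le C\tau/(t+1)$ and $Z^2\le C\tau T$. Proposition 1, applied to $(r-\bar r)/2$ with $\mu=0$ and $R=\infty$, gives $\sigma^2\le CH$.

Thus $\mathcal E\le C(B^2/(\alpha T)+\alpha\tau H)$. Substitute the value of $\alpha$ and use (2). ∎

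## B Proof of Theorem 1

**The upper bounds.** We use the best of three estimators.

- The estimator $V_{\theta_0}$ has squared error at most $2B^2$ in both seminorms.
- The estimator $0$ has $f(0)\le8M$, by Proposition 1.
- With $\alpha=B/\sqrt{\tau MT}$, Theorem 2 gives $Ef(\bar\theta_T)\le CB\sqrt{\tau M/T}$, provided $\alpha\le1/(144\tau)$.

If the condition on $\alpha$ fails, then $M\le144B\sqrt{\tau M/T}$, so the estimator $0$ already meets the third bound. Both upper bounds now follow from (2).

The rest of this appendix proves the lower bounds. In it, $\pi$ denotes the usual numerical constant.

**The chains.** Fix integers $d\ge1$ and $\ell\ge m\ge8$, with $m$ divisible by $4$, and fix $h\in(0,1/2]$. A state consists of a *label* $(i,\epsilon)\in\{1,\dots,d\}\times\{\pm1\}$ and a *position* $k\in\mathbb Z_m$. For $v\in\{\pm1\}^d$, define a distribution on labels by
$$p_v(i,\epsilon)=\frac{1+hv_i\epsilon}{2d}.$$
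The chain $P_v$ moves as follows.

- From a position $k\ne0$, it moves to $k+1$ and keeps its label.
- From position $0$, it moves to position $1$ with the same label with probability $1/m$. With probability $1/\ell$ it stays at position $0$ and redraws its label from $p_v$. Otherwise nothing changes.

This chain is irreducible and aperiodic. Its stationary distribution is $p_v\otimes\nu$, where $\nu(0)=m/(2m-1)$ and $\nu(k)=1/(2m-1)$ for $k\ne0$. The positions and the redraw times evolve independently of the labels, and their law does not depend on $v$.

For a function $U$ on the states, we write $U_k$ for its value at position $k$, viewed as a function of the label.

**Lemma 2.** *There is an absolute constant $C_1\ge4$ such that $t_{\rm mix}(P_v)\le C_1\ell$. Moreover, $r(P_v)\le\max\{8m^2,4\ell\}$.*

*Proof.* Position $0$ is always reached within $m$ steps. From there, a redraw occurs within $m$ more steps with probability at least $(m/\ell)(1-2/m)^m\ge m/(16\ell)$. Using $\lceil\ell/m\rceil$ blocks of length $2m$, we see that a redraw occurs by time $4\ell$ with probability at least $1-e^{-1/16}$.

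From any state, the position $m$ steps later is $0$ with probability at least $(1-1/m)^m\ge1/4$. Consequently, for every state $s$ and every label $(i,\epsilon)$,
$$P_v^{4\ell+m}\big(s,(i,\epsilon,0)\big)\ge c_0\,p_v(i,\epsilon),\qquad c_0=(1-e^{-1/16})/4 .$$
Two copies of the chain can therefore be coupled with probability $c_0$ in each period of $4\ell+m\le5\ell$ steps. This proves the first claim.

For the second, let $J=E_{p_v}\sum_k(U_{k+1}-U_k)^2$. Then
$$\|U\|_{\rm Dir}^2=\frac{J}{2(2m-1)}+\frac{\nu(0)}{\ell}\mathrm{Var}_{p_v}(U_0),\qquad\|U\|_\perp^2\le2mJ+2\,\mathrm{Var}_{p_v}(U_0).$$
The inequality uses $(U_k-U_0)^2\le m\sum_j(U_{j+1}-U_j)^2$. Comparing the two expressions term by term proves the claim. ∎

**The features and rewards.** Let $\omega$ be either $\pi/2$ or $4\pi/m$. Let $\psi$ be either the constant $\psi_k=1$ or the slow wave $\psi_k=\sin(2\pi k/m)$. For $\eta\in[0,1/2]$, the columns of $\Phi$ are
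$$\varphi_0(i,\epsilon,k)=\tfrac12(\psi_k+\eta\cos\omega k),\qquad\varphi_j(i,\epsilon,k)=\tfrac12\mathbb 1\{i=j\}\,\epsilon\sin\omega k\quad(1\le j\le d).$$
Each feature vector has squared norm at most $9/16+1/4<1$.

The reward on leaving position $k$ is $\lambda\psi_k$. Its mean is $\lambda$ for the constant $\psi$, and $0$ for the slow wave. Set
$$w=\frac{m}{2(2m-1)}\in\Big[\frac14,\frac12\Big],\qquad g=1-\gamma\cos\omega,\qquad a_0=N(\varphi_0).$$
Since $\varphi_0$ depends only on the position, $a_0$ does not depend on $v$, $d$ or $h$. Bounding the increments of $\varphi_0$ gives
$$0<a_0\le1-\gamma+\max_k(\psi_{k+1}-\psi_k)^2+\eta^2\omega^2. \tag{9}$$

**Lemma 3.** *Given $u>0$, let $\sigma=\gamma u\eta\sin\omega$ and $x=h\sigma/g$. There is a $\lambda$, independent of $v$, with*
$$0<\lambda\le8a_0u+gx^2/u,$$
*for which the fixed point under $P_v$ is $\theta^*=(u,-xv)$. Moreover, $b$ and $A+A^T$ do not depend on $v$.*

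*Proof.* Suppose $W_0$ does not depend on the label, and $U_0W_0=0$. Then redraws do not change $W$, and the definition of the chain gives
$$\langle U,(I-\gamma P_v)W\rangle_D=\frac1{2m-1}\,E_{p_v}\sum_{k\in\mathbb Z_m}U_k(W_k-\gamma W_{k+1}).$$
This applies to every pair of features except $(\varphi_0,\varphi_0)$.

We have $\omega=2\pi j/m$ for an integer $j$ with $2\le j\le m/4$. So on $\mathbb Z_m$ the sequences $\sin\omega k$ and $\cos\omega k$ are orthogonal to each other, to $\psi$ and to the shift of $\psi$. Each has squared norm $m/2$. The addition formulas then give
$$\begin{aligned}
\sum_k\sin\omega k\,\big(\sin\omega k-\gamma\sin\omega(k+1)\big)&=\tfrac m2\,g,\\
\sum_k\sin\omega k\,\big(\cos\omega k-\gamma\cos\omega(k+1)\big)&=\tfrac m2\,\gamma\sin\omega,\\
\sum_k\cos\omega k\,\big(\sin\omega k-\gamma\sin\omega(k+1)\big)&=-\tfrac m2\,\gamma\sin\omega .
\end{aligned}$$

Since $E_{p_v}[\mathbb 1\{i=j\}\epsilon]=hv_j/d$, we conclude that
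$$A=\begin{pmatrix}a_0&-\kappa v^T\\ \kappa v&aI\end{pmatrix},\qquad b=\begin{pmatrix}\lambda\langle\varphi_0,\psi\rangle_D\\0\end{pmatrix},\qquad a=\frac{wg}{4d},\qquad\kappa=\frac{w\gamma h\eta\sin\omega}{4d}.$$
The symmetric part of $A$ is positive definite, so $\Phi$ has full column rank. The vector $v$ appears only in the skew-symmetric part.

Since $x=\kappa u/a$, the vector $(u,-xv)$ satisfies the last $d$ equations of $A\theta=b$. The first equation reads
$$a_0u+\frac{wgx^2}{4u}=\lambda\langle\varphi_0,\psi\rangle_D,$$
and we take it as the definition of $\lambda$. The inner product is at least $1/4$ for the constant $\psi$, and equals $w/2\ge1/8$ for the slow wave. This gives the bound on $\lambda$. ∎

**Testing the signs.** The next lemma is an instance of Assouad's method (Tsybakov, 2009). Let $n=1+T/\ell$.

**Lemma 4.** *Suppose the reward function does not depend on $v$, the fixed points are $(u,-xv)$, and $nh^2\le d/8$. Then every estimator satisfies $E\|\hat V-V_{\theta^*}\|_\perp^2\ge x^2/256$ for some $v$. If $\omega=\pi/2$, the same holds for the Dirichlet seminorm.*

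*Proof.* Let $\|\cdot\|_v$ be the seminorm in question under $P_v$, and let $\|\cdot\|_\circ$ be the same seminorm for the chain with $h=0$. Since $p_v$ is at least half the uniform distribution, $\|\cdot\|_v^2\ge\frac14\|\cdot\|_\circ^2$.

In both cases $\varphi_1,\dots,\varphi_d$ are orthogonal for $\|\cdot\|_\circ$, with squared norm $w/(4d)$. Let $\hat\theta_j$ be the coefficients of the projection of $\hat V-u\varphi_0$ onto them. Let $\hat v_j=-\mathrm{sign}(\hat\theta_j)$, breaking ties arbitrarily. By Bessel's inequality,
$$\|\hat V-V_{\theta^*}\|_v^2\ge\frac w{16d}\sum_j(\hat\theta_j+xv_j)^2\ge\frac{x^2}{64d}\,\#\{j:\hat v_j\ne v_j\}. \tag{10}$$

We may reveal the redraw times to the estimator. Given these and the positions, the data consist of independent draws from $p_v$, whose expected number is at most $n$. So if $v$ and $v'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws of the data is at most
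$$n\cdot\frac hd\log\frac{1+h}{1-h}\le\frac{4nh^2}d\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for uniformly random $v$, each $\hat v_j$ is wrong with probability at least $1/4$. Taking expectations in (10) completes the proof. ∎

**Choosing the parameters.** Let $\tau_0=\max\{512,8C_1\}$, and set
$$\ell=\lfloor\tau/C_1\rfloor,\qquad m=\max\big\{8,\ 4\lfloor\sqrt H/(8C_1)\rfloor\big\}.$$
Since $2\le H\le\rho\le\tau^2$, we have $m\le\ell$, $m^2\asymp H$ and $\max\{8m^2,4\ell\}\le\rho$. By Lemma 2, every $P_v$ has $t_{\rm mix}\le\tau$ and $r(P_v)\le\rho$.

For part (a), take $\omega=\pi/2$ and $L=1$. For part (b) with $R\ge H$, take $\omega=4\pi/m$ and $L=H$. Using $1-\gamma\le1/H$, in both parts we have
$$1\le L\le M,\qquad g\asymp\omega^2\asymp\sin^2\omega\asymp1/L .$$

We choose $\psi$ according to which term attains the maximum in the definition of $M$.

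- If $M=\min\{R,H\}$, take the slow wave, and set $\lambda_0=1$ and $u_0=M$.
- Otherwise, take the constant, and set $\lambda_0=\mu$ and $u_0=\min\{R,\mu/(1-\gamma)\}$.

In both cases $\lambda_0u_0=M\le u_0\le R$, and any $\lambda\in(0,\lambda_0]$ gives $|r|\le1$ and $|\bar r|\le\mu$.

Set $\eta=\sqrt{LM}/(2u_0)$, which is at most $1/2$. Each of the three terms in (9) is at most $C\lambda_0/u_0$. We can therefore fix an absolute constant $c_1\le1/2$ such that $u=c_1u_0$ satisfies $8a_0u\le\lambda_0/2$. With this choice,
$$\sigma=\gamma u\eta\sin\omega\asymp\sqrt M .$$

Finally, for an absolute constant $c_2\le1/4$, set
$$x^2=c_2\min\Big\{B^2,\ LM,\ LB\sqrt{M/n}\Big\},\qquad d=\Big\lfloor\frac{B^2}{4x^2}\Big\rfloor\ge\frac{B^2}{8x^2},\qquad h=\frac{gx}{\sigma}. \tag{11}$$
These satisfy
$$h^2\le\frac{Cx^2}{L^2M}\le Cc_2,\qquad\frac{nh^2}{d}\le\frac{Cnx^4}{L^2MB^2}\le Cc_2^2,\qquad\frac{gx^2}{u}\le Cc_2\lambda_0 .$$
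For $c_2$ small enough, we obtain $h\le1/2$, $nh^2\le d/8$ and, by Lemma 3, $\lambda\le\lambda_0$.

With the initial guess $\theta_0=(u,0,\dots,0)$, we have $\|\theta^*-\theta_0\|=x\sqrt d\le B/2$ and $\|\theta^*\|\le u+B/2\le R$. So all $2^d$ instances lie in $\mathcal C$. They share $\theta_0$, $\Phi$, the reward function, $b$ and $A+A^T$. Lemma 4 therefore gives the lower bound $x^2/256$, even for an estimator that is told all of these.

It remains to replace $n$ by $T/\tau$. If $T\ge\ell$, then $n\le CT/\tau$. If $T<\ell$, then $n\le2$, and the third entry of the minimum in (11) is at least $\sqrt{B^2\cdot LM/2}\ge\min\{B^2,LM\}/\sqrt2$. In both cases,
$$x^2\ge c\min\Big\{B^2,\ LM,\ LB\sqrt{\tau M/T}\Big\}.$$
This proves part (a), and part (b) for $R\ge H$.

**Part (b) with $R=1$.** Here $B=M=1$. Keep the same chains, with $\omega=4\pi/m$ and $L=H$. Take the constant $\psi$ and $\eta=0$, and use the reward $-\frac12\sin\omega k$, which has mean zero.

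The computation in Lemma 3 now gives $\kappa=0$ and $b=(0,-whv/(4d))$. So $\theta^*=(0,-xv)$ with $x=h/g$. Choose $x$, $d$ and $h$ by (11) with $\sigma=1$, and take $\theta_0=0$. The bounds on $h$, $nh^2/d$ and $\|\theta^*\|$ hold as before, as does the replacement of $n$. Lemma 4 with $u=0$ completes the proof. ∎

## C Proof of Proposition 2

Let $\alpha=1/\sqrt T$. By induction, both entries of $\theta_t$ lie in $[0,\min\{\alpha t,1/(1-\gamma)\}]$. Since $\theta^*=\mathbf 1/(1-\gamma)$, the projection is never active.

Let $x_t=\theta_t(2)-\theta_t(1)$ and $J_t=\mathbb 1\{s_{t+1}\ne s_t\}$. Let $\chi_t=1$ if $s_t=2$, and $\chi_t=-1$ otherwise. The TD update gives
$$x_{t+1}=(1-\alpha J_t)x_t+\alpha\chi_t(1-\varepsilon_t), \tag{12}$$
where $\varepsilon_t=(1-\gamma)\theta_t(s_{t+1})$ lies in $[0,\min\{1,(1-\gamma)\sqrt T\}]$.

Given $s_0,\dots,s_t$, the event $J_t=1$ has probability at least $1/3$. So $E|x_{t+1}|\le(1-\alpha/3)E|x_t|+\alpha$. It follows that $E|x_t|\le3$ and $E|x_{t+1}-x_t|\le4\alpha$.

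The states are independent, so $J_t$ is independent of $x_{t-1}$. Since $EJ_t=4/9$,
$$\big|E[J_tx_t]-\tfrac49Ex_t\big|=\big|E[(J_t-\tfrac49)(x_t-x_{t-1})]\big|\le4\alpha$$
for $t\ge1$. The left side vanishes for $t=0$.

Now take expectations in (12), sum over $t<T$, and divide by $\alpha T$. Using $E\chi_t=1/3$, we find that the average $\bar x_T$ satisfies
$$\big|\tfrac49E\bar x_T-\tfrac13\big|\le\frac7{\sqrt T}+(1-\gamma)\sqrt T .$$
Since $V$ is constant, $\|V_{\bar\theta_T}-V\|_{\rm Dir}^2=\frac29\bar x_T^2\ge\frac18+\frac13(\bar x_T-\frac34)$. Taking expectations completes the proof. ∎
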